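# Gradient Coding When the Data Is Placed Before the Straggler Probabilities Are Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient codes for heterogeneous stragglers are tuned to each worker's straggling probability. These probabilities are typically measured only after the data has been distributed. We ask how much replication allows the coefficients alone to be retuned with no loss. First, we find the exact minimax error of unbiased codes with fixed decoding weights on every data placement. A martingale argument shows that negative coefficients, nonlinear encoders and randomization never help. Second, we find the optimal placement and its exact competitive ratio for every replication factor. If the response odds of $k$ workers differ by a factor of at most $\kappa$, retuning can be lossless exactly when the replication factor is at least $k\kappa/(k+\kappa-1)$. Block designs attain this threshold. Third, with only $\rho k$ data partitions, the threshold for large $\kappa$ and $k$ is $\kappa+\Theta(\log(\rho\kappa)/\rho)$.

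## 1 Introduction

In distributed learning, a master node sums gradients computed by workers, some of which miss their deadline. Gradient coding [3] counters these stragglers by replicating data, and approximate gradient coding [4] accepts a small error in return for less replication. For identically distributed stragglers, Bitar, Wootters and El Rouayheb [5] analyzed unbiased codes with fixed decoding weights. Glasgow and Wootters [6] proved a lower bound for such codes and studied decoders that adapt to the straggler set. Kadhe, Koyluoglu and Ramchandran [7] used block designs against adversarial stragglers.

Song and Choi [1] considered workers that straggle with different, known probabilities $p_i$, and later added quantization [2]. For $n$ partial gradients of squared norm at most $C$, they obtained the error bound $n^2C/\sum_i\frac{1-p_i}{p_i}$ with replication factor $1+(k-1)/n$. They suggest estimating the $p_i$ from logs and updating the estimates periodically. Their coefficient formulas apply to every $p$ on one fixed placement, so it appears that the data never has to move. However, the coefficients can become negative, and the error bound can then fail (Section 2.2).

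Related questions arise in two other fields. In survey sampling, the linear codes of [1] are weight-share estimators [8]. The minimax theorem of Aronow and Lopatto [9] covers the case of one private partition per worker. In process flexibility [10–12], distributed storage [13] and elastic computing [14], a bipartite graph is fixed before demands or speeds are revealed, and its expansion governs performance. In those problems the flows are nonnegative by definition. Gradient codes can also use cancellation, so bounds for flows do not automatically apply to them.

These works leave open what the best code on a given placement achieves, and which placement to choose before $p$ is known. We answer both questions exactly (Theorems 1 and 2). We then determine the effect of limiting the number of partitions (Theorems 3 and 4). To our knowledge, neither question has been treated before.

## 2 Preliminaries

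### 2.1 Gradient Coding on a Fixed Placement

There are $k\ge2$ workers and $n$ data partitions, with partial gradients $g_1,\dots,g_n\in\mathbb R^l$ and sum $g$. A *placement* $\mathcal B$ gives worker $i$ a batch $\mathcal B_i\subseteq[n]$. The set $N_j=\{i:j\in\mathcal B_i\}$ of holders of each partition is nonempty. The *replication factor* is $\frac1n\sum_j|N_j|$.

**Assumption 1** (as in [1]). $\|g_j\|_2^2\le C$ for all $j$.

Worker $i$ straggles independently with probability $p_i\in(0,1)$, and $\mathbb I_i$ indicates that it responds. Write
$$s_i=\frac{1-p_i}{p_i},\qquad S=\sum_i s_i,\qquad Y_i=\frac{ns_i}{S}.$$
The response odds $s_i$ are called $\delta_i^{-1}$ in [1]. For a vector $x$ and a set $U$, let $x(U)=\sum_{i\in U}x_i$.

In a *code*, worker $i$ sends $f_i\in\mathbb R^l$. This is an arbitrary function of $(g_j)_{j\in\mathcal B_i}$ and of shared randomness $\omega$ that is independent of the stragglers. The master outputs
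$$\hat g=\sum_i\mathbb I_iw_if_i .$$
The encoders and the weights $w_i$ may depend on $p$ and $\omega$, but not on the straggler set. The code is *unbiased* if $\mathbb E\hat g=g$ for all gradients satisfying Assumption 1.

The linear codes of [1] have $(1-p_i)w_if_i=\sum_j\alpha_i^jg_j$, where $\alpha_i^j=0$ for $j\notin\mathcal B_i$ and $\sum_i\alpha_i^j=1$ for every $j$. Their error is
$$\mathbb E\|\hat g-g\|_2^2=\sum_i\frac1{s_i}\Big\|\sum_j\alpha_i^jg_j\Big\|_2^2. \tag{1}$$

### 2.2 Motivations

If $\alpha\ge0$ has row sums $Y_i$, then (1) is at most $n^2C/S$. Lemmas 1 and 2 of [1] assert this without the sign condition. Their proof replaces $\langle g_j,g_{j'}\rangle$ by $C$, which is valid only when this inner product has a nonnegative multiplier.

The example given there for Scheme I shows the difference. With $C=1$ and $p_1=p_2=p_3=1/2$, it reads
$$\alpha=\begin{pmatrix}-2/3&1&1&0\\ 1/3&0&0&1\\ 4/3&0&0&0\end{pmatrix}.$$
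The gradients $(-1,1,1,-1)$ give error $32/3$, whereas $n^2C/S=16/3$. Theorem 1 will show that no unbiased code on this placement has worst-case error below $6$.

The value $n^2C/S$ is still attainable when the placement is chosen for the given $p$, since nonnegative matrices with the required sums exist. We use it as the benchmark for placements chosen in advance.

## 3 Retunable Gradient Coding

Given $\mathcal B$ and $s$, the coefficient design problem is
$$(\mathbf{P1})\qquad \inf_{\text{unbiased codes on }\mathcal B}\ \ \sup_{\|g_j\|_2^2\le C}\ \mathbb E\|\hat g-g\|_2^2 .$$

Let $P(\mathcal B)$ be the set of row-sum vectors of nonnegative matrices $\alpha$ that are supported on $\mathcal B$ and have unit column sums. Let $e(U)=|\{j:N_j\subseteq U\}|$ count the partitions held only by workers in $U$. Gale's supply–demand theorem [15] gives
$$P(\mathcal B)=\{r\in\mathbb R^k:\ r([k])=n,\ \ r(U)\ge e(U)\text{ for all }U\subseteq[k]\}. \tag{2}$$
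Consider the convex quadratic program
$$(\mathbf{P2})\qquad V(\mathcal B,s)=\min_{r\in P(\mathcal B)}\sum_i\frac{r_i^2}{s_i}.$$

**Theorem 1.** *For every placement, every $s$ and every dimension $l\ge1$, the value of (P1) is $C\,V(\mathcal B,s)$. It is attained by a nonnegative linear code with at most $n+k-1$ nonzero coefficients.*

See Appendix B.1 for the proof. The minimizer of (P2) is Fujishige's lexicographically optimal base [16], which sorts the workers into levels. The new step is to draw the gradients from a martingale indexed by these levels. Under this distribution, no code gains from cancellation.

By Cauchy–Schwarz, $V(\mathcal B,s)\ge n^2/S$, with equality exactly when $Y\in P(\mathcal B)$. The factor lost by keeping the placement is therefore
$$R(\mathcal B,s)=\frac{S\,V(\mathcal B,s)}{n^2}\ \ge 1 .$$
This ratio is unchanged when $s$ is rescaled. Suppose that, at placement time, we know only that the *spread* $\max_i s_i/\min_i s_i$ is at most $\kappa$. The placement design problem is
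$$(\mathbf{P3})\qquad \text{minimize }\ R_\kappa(\mathcal B)=\max_{s\in[1,\kappa]^k}R(\mathcal B,s)\quad\text{subject to replication factor}\le d,$$
where $n$ is free. We call $\mathcal B$ *$\kappa$-universal* if $R_\kappa(\mathcal B)=1$.

### 3.1 Optimal Structure of the Placement

The smallest share of $S$ that $m$ workers can have is
$$\theta_m=\frac{m}{m+\kappa(k-m)} .$$
Applying (2) to $Y$ gives the following criterion.

**Lemma 1.** *$\mathcal B$ is $\kappa$-universal if and only if $e(U)\le n\theta_{|U|}$ for all $U$. Equivalently, every set $T$ of $tk$ workers satisfies*
$$\Big|\bigcup_{i\in T}\mathcal B_i\Big|\ \ge\ n\,\frac{\kappa t}{1+(\kappa-1)t}. \tag{3}$$

The next lemma, proved in Appendix B.2, locates the worst profile for any placement.

**Lemma 2.** *$R(\mathcal B,s)$ is convex in each $s_i$ separately. Hence $R_\kappa(\mathcal B)$ is attained on $\{1,\kappa\}^k$.*

For integer $d$, put $\phi_d(m)=\binom md/\binom kd$, and interpolate linearly in $d$ between integers. For rational $d\in[1,k]$, the *uniform placement* $\mathcal U_d$ uses holder sets of sizes $\lfloor d\rfloor$ and $\lceil d\rceil$ with mean size $d$. All sets of the same size occur equally often, so $e(U)=n\phi_d(|U|)$.

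**Theorem 2.** *Let $\kappa\ge1$, and let $d\in[1,k]$ be rational.*

*(a) For every $s$ and every $\mathcal B$ with replication factor at most $d$,*
$$\frac1{k!}\sum_{\sigma}R(\mathcal B,s\circ\sigma)\ \ge\ R(\mathcal U_d,s),$$
*where $\sigma$ ranges over the permutations of the workers.*

*(b) $\mathcal U_d$ solves (P3), and the optimal value is*
$$R^*(k,d,\kappa)=1+\max_{1\le m<k}\frac{\big(\phi_d(m)-\theta_m\big)_+^2}{\theta_m(1-\theta_m)}. \tag{4}$$

*(c) $R^*(k,d,\kappa)=1$ if and only if*
$$d\ \ge\ d^*=\frac{k\kappa}{k+\kappa-1}.$$
*If $d<d^*$, then $R^*\le(x+1)^2/(4x)$, where $x=\kappa/\kappa_d$ and $\kappa_d=d(k-1)/(k-d)$.*

See Appendix B.3 for the proof. For $d=1$ and even $k$, formula (4) gives the Kantorovich constant $(\kappa+1)^2/(4\kappa)$. By (c), replication divides the effective spread by at least $\kappa_d\ge d$. By (a), the same placement is optimal for every permutation-invariant uncertainty set and every exchangeable prior on $p$.

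### 3.2 Placement Construction

The uniform placement may need $\binom kd$ partitions. Far fewer suffice.

**Theorem 3.** *(a) Suppose the sets $N_j$ form a block design: each has size $d<k$, every worker lies in equally many of them, and so does every pair of workers. Then $\mathcal B$ is $\kappa_d$-universal, and so meets the threshold of Theorem 2(c) with equality.*

*(b) Let $n\ge k$ and $d\in[1,k]$, with $nd$ an integer. Some placement with $n$ partitions and replication factor $d$ satisfies, for all $\kappa\ge1$,*
$$\sqrt{R_\kappa(\mathcal B)}\ \le\ \sqrt{R^*(k,d,\kappa)}+\sqrt{32\kappa k/n}.$$

See Appendix B.4 for the proof. Part (a) is an instance of Tanner's expansion bound [17], which has exactly the form (3).

*Example.* The Fano plane gives $n=k=7$ and $d=3$. It can be retuned without loss for every profile of spread at most $4.5$. No placement on seven workers achieves this with less replication.

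Block designs with $d\ge2$ have batches that grow with $k$. When the batches stay bounded, exact universality costs an extra logarithmic term.

**Theorem 4.** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, let $\rho$ be a positive integer, and let $k$ be sufficiently large in terms of $\kappa$ and $\rho$. The least replication factor $d_{\min}$ of a $\kappa$-universal placement with $n=\rho k$ partitions satisfies*
$$\kappa+\frac{\ln(\rho\kappa)}{400\rho}\ \le\ d_{\min}\ \le\ \kappa+\frac{16\ln(\rho\kappa)}{\rho}.$$
*The upper bound holds with every batch of size at most $\rho\kappa+16\ln(\rho\kappa)$.*

See Appendices B.5 and B.6 for the proof. In the standard case $n=k$, the answer is $\kappa+\Theta(\log\kappa)$.

**Computation load.** The extra replicas need only be stored. Once $p$ is known, the code of Theorem 1 evaluates at most $n+k-1$ partial gradients per iteration, the same number as in [1].

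**Convergence behavior.** The retuned estimator is unbiased and satisfies $\mathbb E\|\hat g\|_2^2\le n^2C(1+R_\kappa(\mathcal B)/S)$. These are the only properties of the code used in the convergence proofs of [1]. Those bounds therefore apply with $R_\kappa(\mathcal B)/S$ in place of $1/S$.

## 4 Numerical Examples

The table evaluates (4) for $k=10$. The last row is approximately the largest spread allowed by the default straggler model in the experiments of [1].

| $\kappa$ | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d^*$ |
|---|---|---|---|---|---|---|
| 4 | 1.563 | 1.060 | 1.0003 | 1 | 1 | 3.08 |
| 8 | 2.531 | 1.376 | 1.117 | 1.020 | 1 | 4.71 |
| 22 | 6.011 | 2.685 | 1.815 | 1.465 | 1.213 | 7.10 |

In each row, a second replica removes most of the excess error, but its location matters. Take Schemes I and II of [1] with $n=k$ and batches of size at most two. For $i<k$ their batches are $\{1,i+1\}$ and $\{i,i+1\}$, respectively, and their last batches are $\{1\}$ and $\{k\}$.

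Both placements contain a perfect matching, so $R_\kappa\le R^*(k,1,\kappa)$. Both also have $e(\{1,\dots,m\})=m$ for all $m<k$, so inequality (8) below gives the reverse bound. Thus they store almost two copies of the data, yet have exactly the competitive ratio of a single copy.

## 5 Conclusions

With fixed decoding weights, unbiased gradient coding on any placement reduces exactly to load balancing. This reduction determines the optimal placement when the straggler probabilities are learned late. Replication beyond $1+(k-1)/n$ gives nothing in the worst case when $p$ is known in advance. When $p$ is not known, a replication factor of $d$ absorbs a spread of exactly $d(k-1)/(k-d)$.

## Appendix A: Limitations

All optimality statements concern the worst case under Assumption 1 and decoding weights that do not depend on the straggler set, as in [1]. Decoders that adapt to that set can have smaller error [6]. We also assume that $p$ is known exactly by the time the coefficients are chosen. The placements in Theorems 3(b) and 4 are probabilistic constructions, and their constants, including $\kappa_0$, are not optimized.

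## Appendix B: Proofs

### B.1 Proof of Theorem 1

**Upper bound.** Let $r$ minimize (P2), and let $\alpha\ge0$ be a corresponding matrix. By (1) and the triangle inequality, its error is at most $CV$, where $V=V(\mathcal B,s)$.

If the bipartite support graph of $\alpha$ has a cycle, alternately add and subtract a common amount along it until an entry vanishes. This preserves all row and column sums. Repeating the step leaves a forest, which has at most $n+k-1$ edges.

**Levels.** Put $\lambda_i=r_i/s_i$ and $\nu_j=\min_{i\in N_j}\lambda_i$. If $\alpha_i^j>0$, then $\lambda_i=\nu_j$. Otherwise, moving a little mass to a holder with smaller $\lambda$ would decrease the objective. Hence every $\nu_j$ is positive, and
$$V=\sum_is_i\lambda_i^2=\sum_i\lambda_ir_i=\sum_j\nu_j. \tag{5}$$

Let $\Lambda_1<\dots<\Lambda_m$ be the distinct positive values of $\lambda$, and put $\Lambda_0=0$. Define levels $v(i)$ and $u(j)$ by $\lambda_i=\Lambda_{v(i)}$ and $\nu_j=\Lambda_{u(j)}$. Let $L_v$ be the set of workers of level $v$, and let $n_v$ be the number of partitions of level $v$. Mass stays within a level, so $\Lambda_vs(L_v)=n_v$. Therefore
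$$V=\sum_{v=1}^m\frac{n_v^2}{s(L_v)}. \tag{6}$$

**Lower bound.** Take any unbiased code with finite error, and put $h_i=(1-p_i)w_if_i$. Given $\omega$, the variance of $\hat g$ is $\sum_i\|h_i\|_2^2/s_i$. Write $\bar h_i=\mathbb E_\omega h_i$. Jensen's inequality and unbiasedness give, for all admissible gradients,
$$\mathbb E\|\hat g-g\|_2^2\ge\sum_i\frac{\|\bar h_i\|_2^2}{s_i},\qquad \sum_i\bar h_i=g. \tag{7}$$

Let $\varepsilon_1,\dots,\varepsilon_m\in\{\pm1\}$ be a Markov chain with $\varepsilon_1$ uniform and
$$\Pr(\varepsilon_{v+1}=\varepsilon_v\mid\varepsilon_1,\dots,\varepsilon_v)=\frac12\Big(1+\frac{\Lambda_v}{\Lambda_{v+1}}\Big).$$
Then $M_0=0$, $M_v=\Lambda_v\varepsilon_v$ is a martingale. Fix a unit vector $z$, and set
$$g_j=\sqrt C\,\varepsilon_{u(j)}z,\qquad X_i=\langle\bar h_i,z\rangle/\sqrt C .$$

Every $j\in\mathcal B_i$ has $u(j)\le v(i)$. Thus $X_i$ is a function of $\varepsilon_1,\dots,\varepsilon_{v(i)}$. By (7), $\sum_iX_i=\sum_j\varepsilon_{u(j)}$. Multiply this identity by $M_m$ and use the martingale property on each term:
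$$\sum_i\mathbb E[M_{v(i)}X_i]=\sum_j\mathbb E[M_{u(j)}\varepsilon_{u(j)}]=\sum_j\nu_j=V .$$
Since $|M_{v(i)}|=\lambda_i$, Cauchy–Schwarz and (5) yield
$$V^2\le\Big(\sum_is_i\lambda_i^2\Big)\,\mathbb E\sum_i\frac{X_i^2}{s_i}=V\,\mathbb E\sum_i\frac{X_i^2}{s_i}.$$
By (7), some realization of the gradients has error at least $CV$. ∎

### B.2 Proof of Lemma 2

Problem (P2) minimizes a smooth, strictly convex function over a compact convex set that does not depend on $s$. Its minimizer is therefore unique and continuous in $s$. By Danskin's envelope theorem, $V$ is continuously differentiable in $s$.

Fix all coordinates except $s_1$, and let $F(s_1)=SV$. By (6), at each point $F$ agrees with one of finitely many rational functions of the form $\sum_vn_v^2S/s(L_v)$. Each of these is convex in $s_1>0$. Indeed, $S/s(L)$ is affine if $1\notin L$. If $1\in L$, it equals $1+A/s(L)$ for a constant $A\ge0$.

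Distinct rational functions agree at only finitely many points. Between these points, continuity forces $F$ to coincide with a single one of them. Hence $F'$ is continuous and piecewise nondecreasing, so it is nondecreasing. Maximizing one coordinate at a time proves the second claim. ∎

### B.3 Proof of Theorem 2

**(a)** For integer $d$ we have $\phi_d(m)=\binom{k-d}{k-m}/\binom k{k-m}$. This sequence is nonincreasing and convex in $d$, and so is its linear interpolation.

Let $r^\sigma$ minimize (P2) for $s\circ\sigma$, and define $x^\sigma_{\sigma(i)}=r_i^\sigma/n$. Then
$$R(\mathcal B,s\circ\sigma)=S\sum_i\frac{(x_i^\sigma)^2}{s_i},\qquad x^\sigma(U)\ge\frac{e(\sigma^{-1}U)}n .$$
The average $\bar x$ of the vectors $x^\sigma$ has total mass one and satisfies
$$\bar x(U)\ge\frac1n\sum_j\phi_{|N_j|}(|U|)\ge\phi_d(|U|).$$
By (2), $\bar x$ is a normalized point of $P(\mathcal U_d)$. Convexity of $x\mapsto\sum_ix_i^2/s_i$ now gives (a).

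**(b)** Optimality of $\mathcal U_d$ follows from (a). By Lemma 2, it remains to evaluate profiles that equal $1$ on a set $U$ of size $m$ and $\kappa$ elsewhere. Constant profiles have ratio one, by splitting each partition equally among its holders. So let $1\le m<k$.

For any placement and any $r\in P(\mathcal B)$, put $y=r(U)/n\ge e(U)/n$. Cauchy–Schwarz on $U$ and on its complement gives
$$\frac S{n^2}\sum_i\frac{r_i^2}{s_i}\ \ge\ \frac{y^2}{\theta_m}+\frac{(1-y)^2}{1-\theta_m}=1+\frac{(y-\theta_m)^2}{\theta_m(1-\theta_m)}. \tag{8}$$
Equality holds when $r$ is constant on each of the two sets.

For $\mathcal U_d$, we obtain $y=\phi_d(m)$ by assigning each partition outside $U$ whenever possible. Equal splitting gives $y=m/k$. The value $\max\{\phi_d(m),\theta_m\}$ lies between these two, so it is feasible. Averaging over the permutations that preserve $U$ keeps $r$ feasible, keeps $y$ fixed, and gives equality in (8). This proves (4).

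**(c)** By (4), $R^*=1$ exactly when $\phi_d(m)\le\theta_m$ for all $1\le m<k$. For $m=k-1$ this reads $1-d/k\le(k-1)/(k+\kappa-1)$, which is $d\ge d^*$.

For the converse, monotonicity lets us take $d=d^*<k$. Write $d=c+f$ with $c$ an integer and $0\le f<1$. If $m<c$, then $\phi_d(m)=0$. Otherwise $q=k-m$ lies in $[1,k-c]$, and
$$\phi_d(m)=\frac{m/k}{\psi(q)},\qquad \psi(q)=\Big(1-\frac{fq}{k-c}\Big)^{-1}\prod_{i=1}^{c-1}\Big(1-\frac q{k-i}\Big)^{-1}.$$
The function $\psi$ is log-convex, hence convex, on $[0,k-c]$. Also $\psi(0)=1$, and $\phi_d(k-1)=1-d/k$ gives
$$\psi(1)=\frac{k-1}{k-d}=1+\frac{\kappa-1}k .$$
Thus $\psi(q)\ge1+q(\kappa-1)/k$, which is equivalent to $\phi_d(m)\le\theta_m$.

Finally, let $d<d^*$. The inequality just proved, applied with spread $\kappa_d$, gives $\phi_d(m)\le\theta'$, where $\theta'=m/(m+\kappa_d(k-m))$. Since $\theta_m=\theta'/(\theta'+x(1-\theta'))$,
$$\frac{(\theta'-\theta_m)^2}{\theta_m(1-\theta_m)}=\theta'(1-\theta')\frac{(x-1)^2}x\le\frac{(x-1)^2}{4x}.$$
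Substituting into (4) finishes the proof. ∎

### B.4 Proof of Theorem 3

**(a)** Let $|T|=q\ge1$, and let $X=|N_j\cap T|$ for a uniformly random $j$. Then
$$\mathbb EX=\frac{qd}k,\qquad \mathbb EX^2=\frac{qd}k\Big(1+\frac{(q-1)(d-1)}{k-1}\Big).$$
For $\kappa=\kappa_d$, we have $\frac dk=\frac\kappa{k+\kappa-1}$ and $\frac{d-1}{k-1}=\frac{\kappa-1}{k+\kappa-1}$. Hence
$$\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}=\frac{\kappa q}{k+(\kappa-1)q},$$
which is (3).

**(b)** Put $\rho=n/k\ge1$. Fix sizes $|N_j|\in\{\lfloor d\rfloor,\lceil d\rceil\}$ with mean $d$, and draw the sets independently and uniformly.

For $|U|=m\ge1$, write $u=m/k$ and $L=1+\ln(1/u)$. The count $e(U)$ is a sum of independent indicators with mean $n\phi_d(m)\le nu$. By Bernstein's inequality, it exceeds its mean by more than $\sqrt{2nux}+2x/3$ with probability at most $\exp(-x)$.

Take $x=2mL$. Since $\binom km\le\exp(mL)$ and $\sum_{m\ge1}\exp(-m)<1$, some outcome satisfies
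$$e(U)/n\le\phi_d(m)+4uL/\sqrt\rho\qquad\text{for all nonempty }U. \tag{9}$$

Fix this placement and any $s\in[1,\kappa]^k$. Take $\lambda$ as in Appendix B.1, and label the workers so that $\lambda_1\ge\dots\ge\lambda_k$. Let $y$ be the minimizer of (P2) for $\mathcal U_d$, normalized to have total mass one. Define
$$z_i=\int_{(i-1)/k}^{i/k}\ln(1/v)\,dv .$$
Then $y([m])\ge\phi_d(m)$ and $z([m])=uL$. Also $\sum_iz_i^2\le\frac1k\int_0^1\ln^2(1/v)\,dv=2/k$. By (5), (9) and Cauchy–Schwarz,
$$\frac Vn=\int_0^\infty\frac{e(\{i:\lambda_i>x\})}n\,dx\le\sum_i\lambda_i\Big(y_i+\frac{4z_i}{\sqrt\rho}\Big)\le\sqrt V\left(\sqrt{\sum_i\frac{y_i^2}{s_i}}+\sqrt{\frac{32}{\rho k}}\right).$$
Multiply by $\sqrt{S/V}$, and use $S\le\kappa k$ and $R(\mathcal U_d,s)\le R^*$. ∎

### B.5 Proof of Theorem 4: Upper Bound

We use the first-moment method for random expanders (see [18]), with estimates precise enough for (3). Put
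$$a=\rho\kappa,\qquad b=\lceil a+15\ln a\rceil,\qquad d=b/\rho .$$
Take $\kappa_0\ge1000$ large enough that $b\le1.01a$, and hence $d\le1.01\kappa$.

Give each worker $b$ half-edges. Give each partition $\lfloor d\rfloor$ or $\lceil d\rceil$ half-edges, with $bk$ in total. Match the two sides uniformly at random and merge parallel edges. The result is a placement with batch sizes at most $b$ and replication factor at most $d$.

Call a set $T$ of $q=tk$ workers *bad* if it violates (3). The empty set and the full set are never bad.

**Small sets: $t\le1/(10\kappa)$.** Expose the $bq$ half-edges of $T$ in turn. Let $Z$ count those that reach a partition already reached, so that $T$ covers $bq-Z$ partitions. After $x$ exposures, the conditional probability of such a repeat is at most $xd/(bk(1-t))$. These bounds sum to at most
$$\frac{bdtq}{2(1-t)}\le\mu:=0.6\,a\kappa tq .$$
Hence $\mathbb Ez^Z\le\exp((z-1)\mu)$ for all $z\ge1$. If $T$ is bad, then
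$$Z>(b-a)q+\frac{aq(\kappa-1)t}{1+(\kappa-1)t}\ge15q\ln a+1.5\mu .$$

We apply Markov's inequality to $z^Z$ in two cases.

- If $t\ge a^{-4}$, take $z=3/2$. Then $\Pr(T\text{ bad})\le a^{-6q}$.
- If $t<a^{-4}$, take $z=t^{-1/2}$. Then $z\mu\le q$, and a bad set has $Z\ge4q$. So $\Pr(T\text{ bad})\le(\mathrm et^2)^q$.

There are at most $(\mathrm e/t)^q$ sets of size $q$. In both cases, the expected number of bad ones is at most $(\mathrm e/a^2)^q$. The sum over $q\ge1$ is below $0.1$.

**Large sets: $1/(10\kappa)<t<1$.** Put
$$u=1-t,\qquad \gamma=u^{\kappa-1},\qquad \theta=\frac u{1+(\kappa-1)t}.$$
Let $W$ count the partitions that $T$ misses, so that $T$ is bad exactly when $W>n\theta$.

Every partition has at least $\kappa-1$ half-edges. Exposing them in turn shows that $T$ misses a given set $J$ of partitions with probability at most $\gamma^{|J|}$. For $z\ge1$, expanding $z^W$ over the subsets of missed partitions gives $\mathbb Ez^W\le(1+(z-1)\gamma)^n$. So, when $\theta>\gamma$, Chernoff's argument yields
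$$\Pr(T\text{ bad})\le\exp(-nD),\qquad D=\theta\ln\frac\theta\gamma+(1-\theta)\ln\frac{1-\theta}{1-\gamma}.$$

Let $H$ be the binary entropy in nats. We claim that
$$\theta>\gamma\quad\text{and}\quad\rho D\ge1.2H(t)\qquad\text{whenever }\rho\ge2\text{ or }t\le0.1. \tag{10}$$

First suppose $y=\kappa t\le1000$. As $\kappa\to\infty$, uniformly for $y\in[0.1,1000]$, we have $\theta\to1/(1+y)$, $\gamma\to\exp(-y)$ and $H(t)\to0$. The first limit exceeds the second by at least a positive constant. So (10) holds for large $\kappa_0$.

Now suppose $\kappa t>1000$, and put $L=\ln(1/u)\ge t$. Then
$$\ln(\theta/\gamma)-1\ge(\kappa-2)L-\ln(1+\kappa L)-1\ge0.95\kappa L,\qquad \theta\ge\frac u{1.001\kappa t}.$$
Since $D\ge\theta(\ln(\theta/\gamma)-1)$, we get $D\ge0.9\,uL/t$. For $t\le0.1$, this is at least $0.81>1.2H(t)$. For every $t$, we have $H(t)\le u(1+L)$ and
$$\frac Lt=\frac L{1-\exp(-L)}\ge\max\{L,\,1+L/2\}\ge\frac23(1+L).$$
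Thus $D\ge0.6H(t)$, which proves (10).

Since $\binom kq\le\exp(kH(t))$, the expected number of bad sets in the range covered by (10) is at most $\sum_{q=1}^{k-1}\binom kq^{-0.2}$. This tends to zero as $k\to\infty$. The proof is complete for $\rho\ge2$.

**The case $\rho=1$.** Here the random graph is symmetric in workers and partitions. With probability at least $0.8-o(1)$, neither side has a bad set of size at most $k/10$. Fix such an outcome.

Suppose that some $T$ with $t>0.1$ is bad. Let $J$ be the set of partitions it misses, with $|J|=zk$. Badness means
$$t+z+(\kappa-1)tz>1,$$
which is symmetric in $t$ and $z$. If $z\le0.1$, then $J$ is bad on the partition side. If $z>0.1$, then any $\lfloor k/10\rfloor$ workers of $T$ form a bad set, because $\kappa\ge1000$. Both cases are contradictions. ∎

### B.6 Proof of Theorem 4: Lower Bound

Again put $a=\rho\kappa$. Suppose that a $\kappa$-universal placement has mean batch size at most $a+(\ln a)/400$. By (3), every set $T$ of workers satisfies
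$$\Big|\bigcup_{i\in T}\mathcal B_i\Big|\ge a|T|-\frac{a\kappa|T|^2}k. \tag{11}$$
We will violate (11) by taking a random set of workers and adding workers that overlap it unusually strongly.

**Step 1: typical workers.** For $k\ge4a\kappa$, inequality (11) shows that each batch has at least $a-1$ elements. It also shows that each union of two batches has at least $2a-1$ elements. Put
$$\Delta=1+\frac{\ln a}{200},\qquad m=\lfloor6\Delta\rfloor+1 .$$
Call worker $i$ *light* if $|\mathcal B_i|\le a+\Delta$. Markov's inequality applied to $|\mathcal B_i|-(a-1)$ shows that at least $k/2$ workers are light. Two light workers share at most $2\Delta+1<m$ partitions.

Call a partition *popular* if at least $\kappa/16$ light workers hold it. There are at most $ak/16$ incidences between light workers and unpopular partitions. So at most $k/4$ light workers hold more than $a/4$ unpopular partitions. Call the remaining light workers *good*. There are at least $k/4$ of them. For large $\kappa_0$, each holds at least $3a/4-1\ge a/2+m$ popular partitions.

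**Step 2: random selection.** Put
$$M=\frac{a\kappa}{40},\qquad \eta=10^{-3},\qquad \zeta=\frac\eta4,\qquad t=\frac{m\eta}M .$$
In each of $m$ independent rounds, select every light worker independently with probability $\eta/M$. Let $T_1$ be the set of all selected workers. A good worker $i$ *succeeds* if $T_1\setminus\{i\}$ covers at least $m$ of its popular partitions. We claim that this has probability at least $\zeta^{2m}$.

Suppose that $i$ has not succeeded before some round. At least $a/2$ of its popular partitions are then uncovered. Each has at least $\kappa/16-1\ge\kappa/20$ other light holders. Let $c_w$ count the other light workers that hold at least $w$ of these uncovered partitions. By Step 1, $c_w=0$ for $w\ge m$, so $\sum_{w=1}^{m-1}c_w\ge M$. Hence $c_w\ge2^{-w}M$ for some $1\le w<m$. This round covers at least $w$ more popular partitions of $i$ with probability at least
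$$1-\exp(-\eta2^{-w})\ge\eta2^{-w-1}\ge\zeta^w .$$

We now show by induction on $x\le m$ that, if $x$ more partitions are needed and at least $x$ rounds remain, the success probability is at least $\zeta^{x+m}$. With probability at least $\zeta^w$, the next round reduces the need by at least $w$. The remaining success probability is then either one or, by induction, at least $\zeta^{x-w+m}$. Since $x-w+m>0$, the latter bound holds in both cases. This completes the induction, and $x=m$ gives the claim.

**Step 3: a violating set.** We have $m\le7+0.03\ln a$ and $\ln(1/\zeta)<8.3$. Therefore, for large $\kappa_0$,
$$\zeta^{2m}\ge\zeta^{14}a^{-1/2}\ge20t .$$
The number $Z$ of successful good workers thus has mean at least $5tk$.

The size of $T_1$ is a sum of independent indicators with mean at most $tk$. By Chebyshev's inequality, $\Pr(|T_1|>2tk)\le1/(tk)$. Since $Z\le k$, for $k\ge t^{-2}$ we get
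$$\mathbb E\big[Z\,\mathbf 1\{|T_1|\le2tk\}\big]\ge5tk-1/t\ge4tk .$$

Fix an outcome with $|T_1|\le2tk$ and $Z\ge4tk$. Choose a set $T_2$ of $\lceil tk\rceil$ successful workers outside $T_1$, and put $T=T_1\cup T_2$. Then $|T|\le3|T_2|$ and $|T|\le4tk$. All workers of $T$ are light, and each worker of $T_2$ has at least $m$ partitions already covered by $T_1$. Hence
$$\Big|\bigcup_{i\in T}\mathcal B_i\Big|\le(a+\Delta)|T|-m|T_2| .$$
Comparing with (11) gives
$$m\le3(\Delta+4a\kappa t)=3\Delta+0.48m .$$
This implies $m<6\Delta$, contrary to the definition of $m$.

The mean batch size therefore exceeds $a+(\ln a)/400$. It equals $\rho$ times the replication factor, which proves the lower bound. ∎
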